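# FACTORIZATION OF STRICTLY COMPACTLY LIPSCHITZIAN MAPPINGS AND THE COMPACT APPROXIMATION PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Banach space $Y$ has the compact approximation property if and only if every mapping from a Banach space into $Y$ which is strictly compactly Lipschitzian at a point is locally a Lipschitzian mapping followed by a mapping with a compact strict derivative at the corresponding point. For mappings which are strictly compactly Lipschitzian on an open set, the outer mapping can be chosen of class $C^1$ with compact derivatives, provided $Y$ has this property and the domain has a separable dual and an unconditional finite dimensional decomposition. If the outer mapping may take values in $C[0,1]$, such a $C^1$ factorization, with a locally Lipschitzian inner mapping, exists for every separable domain and every $Y$.

*Mathematics Subject Classification.* 49J52, 46B28, 46G05.
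*Key words and phrases.* Strictly compactly Lipschitzian mapping, composite mapping, compact approximation property, Fréchet $\epsilon$-subdifferential, optimality condition.

## 1. Preliminaries

Subdifferential calculus for mappings with infinite dimensional range usually requires some compactness of difference quotients. Following the work of Thibault (see [16]), Ngai, Luc and Théra [15] called a mapping $F:X\to Y$ *strictly compactly Lipschitzian* at $x$ if
$$\frac{F(x_n+h_n)-F(x_n)}{\|h_n\|},\qquad n=1,2,\dots$$
has a norm convergent subsequence whenever $x_n\to x$ and $0\ne h_n\to0$. For this class they obtained a chain rule for Fréchet $\epsilon$-subdifferentials with an error small in norm, and multiplier rules for approximate solutions (see also [13, Section 3.1]). Their general source of examples is a composition $G\circ H$, where $H$ is Lipschitzian and $G$ has a compact strict derivative. Here we determine when these examples make up the whole class.

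Let us say that $F$ *factors at* $x$ if $F=G\circ H$ near $x$, where $H$ is a Lipschitzian mapping into some Banach space, and $G$ takes values in $Y$ and is strictly differentiable at $H(x)$ with compact derivative. Our results are the following.

1. Every mapping from a Banach space into $Y$ factors wherever it is strictly compactly Lipschitzian if and only if $Y$ has the compact approximation property. In that case one pair $(G,H)$ serves at all such points (Theorems 2.3 and 4.1).
2. Let $Y$ have that property, and let $X$ have a separable dual and an unconditional finite dimensional decomposition. A mapping which is strictly compactly Lipschitzian on an open subset of $X$ has the form $G(x,H(x))$, where $H$ is Lipschitzian into a reflexive space and $G$ is $C^1$ with compact derivatives (Theorem 3.4).
3. For every separable $X$ and every $Y$, a $C^1$ factorization with locally Lipschitzian inner mapping exists once the range is embedded in $C[0,1]$ (Corollary 3.6).

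The closest earlier result known to us concerns the Lipschitz compact operators of [10]. These are the mappings whose entire set of difference quotients is relatively compact, and they factor through compact linear operators. Factorizations of differentiable mappings through compact linear operators are studied in [4]. In our setting compactness is only asymptotic, the compact set varies with the point, and $G$ cannot in general be linear. A linear antecedent of the first result is the characterization of the *bounded* compact approximation property by measures of noncompactness, due to Astala and Tylli [2]. Godefroy and Kalton [8] characterized the bounded approximation property by Lipschitzian mappings. Compact sets of difference quotients also occur in the recent work [1] on Lipschitz-free spaces.

Section 2 gives the factorization on arbitrary domains, Section 3 the $C^1$ factorizations, and Section 4 the converse. Section 5 illustrates the one-point case with an optimality condition. We first fix notation and recall the tools.

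All spaces are real Banach spaces, $B_X$ is the closed unit ball of $X$, and $B(x,r)=x+rB_X$. For a mapping $F$ defined on $U$ we put
$$\Sigma(F,U):=\Big\{\frac{F(u)-F(v)}{\|u-v\|}:u,v\in U,\ u\neq v\Big\},\qquad \operatorname{lip}F(x):=\inf_{r>0}\ \sup\{\|y\|:y\in\Sigma(F,B(x,r))\}.$$
The global Lipschitz constant is denoted by $\operatorname{Lip}F$. The quantity $\operatorname{lip}F(x)$ is upper semicontinuous in $x$ and sublinear in $F$, and it obeys the usual product and chain inequalities. If it is at most $L$ on a convex set, then $F$ is $L$-Lipschitzian there. A mapping $G$ is *strictly differentiable* at $z$ with derivative $T$ if $\operatorname{lip}(G-T)(z)=0$.

The mapping $F$ is strictly compactly Lipschitzian at $x$ if and only if there is a compact set $K\subset Y$ such that
$$\forall\eta>0\quad\exists r>0:\qquad \Sigma(F,B(x,r))\subset K+\eta B_Y. \tag{1.1}$$
One takes for $K$ the set of limits of the sequences in the definition; see the proof of [15, Proposition 3.2]. Such mappings form a vector space. For every bounded operator $Q$ on $Y$, (1.1) gives
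$$\operatorname{lip}(Q\circ F)(x)\le\max_{y\in K}\|Qy\|. \tag{1.2}$$
If $F=G\circ H$ is a factorization at $x$ and $T=G'(H(x))$, then
$$\operatorname{lip}(F-T\circ H)(x)=0. \tag{1.3}$$
Hence (1.1) holds, which is the observation of [15] mentioned above.

The space $Y$ has the *compact approximation property* (CAP) if for every compact $K\subset Y$ and $\eta>0$ there is a compact operator $P:Y\to Y$ with $\|y-Py\|\le\eta$ on $K$. No bound on $\|P\|$ is required. If $P$ can always be taken of finite rank, $Y$ has the *approximation property* (AP).

We write $[w]_r$ for the radial retraction of $w$ onto the ball of radius $r\ge0$ about the origin. It satisfies
$$\|[w]_r-[w']_{r'}\|\le2\|w-w'\|+|r-r'|. \tag{1.4}$$

The following three facts will be used.

**(F1)** ([8], [10]) The Lipschitz-free space $\mathcal F(X)$ comes with an isometric embedding $\delta:X\to\mathcal F(X)$. Every Lipschitzian $A:X\to Y$ with $A(0)=0$ equals $T\circ\delta$ for a linear operator $T$ with $\|T\|=\operatorname{Lip}A$. This operator is compact if $\Sigma(A,X)$ is relatively compact. The identity of $X$ yields an operator $\beta:\mathcal F(X)\to X$ with $\|\beta\|\le1$ and $\beta\circ\delta=I$.

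**(F2)** ([5]) Every compact set $K\subset\ell B_Y$, $\ell>0$, lies in $T(B_Z)$ for some separable reflexive $Z$ and some injective compact operator $T:Z\to Y$. Replacing the norm of $Z$ by $\max\{\|z\|,\|Tz\|/\ell\}$, we may assume $\|T\|\le\ell$. In particular, if $A(0)=0$ and $\Sigma(A,X)\subset K$, then $A=T\circ p$, where $p:=T^{-1}A$ is $1$-Lipschitzian.

**(F3)** ([6, Chapter II]) A space with separable dual has a norm $|\cdot|$ of class $C^1$ away from the origin such that $\|\cdot\|\le|\cdot|\le2\|\cdot\|$.

## 2. Factorization through strictly differentiable mappings

In this section $X$ is arbitrary and $Y$ has the CAP. We begin with an approximation whose Lipschitz constant is controlled, although the operators supplied by the CAP may have large norms.

**Lemma 2.1** *Let $F$ be strictly compactly Lipschitzian at $x$, let $\ell>\operatorname{lip}F(x)$ and let $\eta>0$. There is $A:X\to Y$ with $A(0)=0$ such that $\Sigma(A,X)$ is relatively compact and*
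$$\operatorname{Lip}A\le2\ell,\qquad\operatorname{lip}(F-A)(x)<\eta .$$
*If $Y$ has the AP, then $A$ can be chosen with values in a finite dimensional subspace.*

**Proof.** We may suppose $\operatorname{lip}F(x)+\eta<\ell$. By (1.2) there is a compact operator $P$, of finite rank under the AP, with $\operatorname{lip}(F-PF)(x)<\eta$. Choose $r>0$ such that $F$ is Lipschitzian and $PF$ is $\ell$-Lipschitzian on $B(x,r)$. The set $\Sigma(PF,B(x,r))$ is relatively compact. By (1.4), the difference quotients of $u\mapsto PF(x+[u-x]_r)$ lie in $[0,2]\cdot\Sigma(PF,B(x,r))$. Subtracting from this mapping its value at $0$ gives $A$. △

Now fix any mapping $F:X\to Y$, and let $D$ be the set of points at which it is strictly compactly Lipschitzian. A mapping given on an open subset may be extended by zero. Let $\mathcal K$ be the space of compact operators from $\mathcal F(X)$ to $Y$, and set
$$e(x,T):=\operatorname{lip}(F-T\circ\delta)(x),\qquad x\in X,\ T\in\mathcal K .$$
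This function is convex in $T$ and upper semicontinuous in $x$. It satisfies $e(x,T')\le e(x,T)+\|T-T'\|$, so it is jointly upper semicontinuous. The next lemma follows the iteration in Michael's selection theorem [12].

**Lemma 2.2** *There are open sets $U_0\supset U_1\supset\dots\supset D$ and locally Lipschitzian mappings $C_k:U_k\to\mathcal K$ such that, for $x\in U_k$,*
$$e\big(x,C_0(x)+\dots+C_k(x)\big)<2^{-k}\quad(k\ge0),\qquad\|C_k(x)\|\le2^{2-k}\quad(k\ge1).$$

**Proof.** Suppose that $C:=C_0+\dots+C_{k-1}$ has been defined on $U_{k-1}$. For $k=0$ take $C=0$ and $U_{-1}=X$.

For $a\in D$, apply Lemma 2.1 to $F-C(a)\circ\delta$ at $a$, with $\ell=2^{1-k}$ if $k\ge1$. By (F1) we obtain $T_a\in\mathcal K$ with $e(a,C(a)+T_a)<2^{-k}$, and with $\|T_a\|\le2^{2-k}$ if $k\ge1$. By upper semicontinuity, $e(x,C(x)+T_a)<2^{-k}$ for all $x$ in an open neighbourhood $V_a\subset U_{k-1}$ of $a$.

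Let $U_k:=\bigcup_{a\in D}V_a$, and take a locally finite, locally Lipschitzian partition of unity $(\phi_a)$ on $U_k$ subordinate to $(V_a)$. By the convexity of $e(x,\cdot)$, the mapping $C_k:=\sum_a\phi_aT_a$ has the stated properties. △

**Theorem 2.3** *Let $X$ be a Banach space, let $Y$ have the CAP, and let $F:X\to Y$ be any mapping. There is $G:\mathcal F(X)\to Y$ with $F=G\circ\delta$ such that, for every $x\in X$, the following are equivalent:*

*(i) $F$ is strictly compactly Lipschitzian at $x$;*

*(ii) $G$ is strictly differentiable at $\delta(x)$ with compact derivative.*

**Proof.** By (1.3), (ii) implies (i) for any $G$ with $F=G\circ\delta$. We construct $G$ so that the converse holds.

Take $U_k$ and $C_k$ from Lemma 2.2. Put $m_k:=2^{-k}/(1+\operatorname{lip}C_k)$ on $U_k$ and $m_k:=0$ elsewhere. The function
$$r_k(x):=\inf_{u\in X}\big(m_k(u)+\|x-u\|\big)$$
is $1$-Lipschitzian and satisfies $0\le r_k\le m_k$. It is positive on $U_k$, since $\operatorname{lip}C_k$ is locally bounded there.

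The mapping $w(z):=z-\delta(\beta z)$ is $2$-Lipschitzian on $\mathcal F(X)$ and vanishes on $\delta(X)$. Define
$$G_k(z):=C_k(\beta z)\,[w(z)]_{r_k(\beta z)}\quad\text{if }\beta z\in U_k,\qquad G_k(z):=0\quad\text{otherwise}.$$

Let $k\ge1$. Then $\|G_k(z)\|\le2^{2-k}r_k(\beta z)$ for all $z$. On $\beta^{-1}(U_k)$, (1.4) gives
$$\operatorname{lip}G_k(z)\le r_k(\beta z)\operatorname{lip}C_k(\beta z)+5\|C_k(\beta z)\|\le21\cdot2^{-k}.$$
If a segment $[z,z']$ is not contained in $\beta^{-1}(U_k)$, then $r_k\circ\beta$ vanishes somewhere on it, and so $\|G_k(z)\|+\|G_k(z')\|\le2^{2-k}\|z-z'\|$. Thus $\operatorname{Lip}G_k\le21\cdot2^{-k}$ on the whole space.

Set
$$G:=F\circ\beta+\sum_{k\ge0}G_k .$$
The series converges uniformly, and $G\circ\delta=F$.

Fix $a\in D$. The operator $T:=\sum_kC_k(a)$ is compact, and $e(a,T)=0$. By the definition of $w$,
$$G-T=(F-T\circ\delta)\circ\beta+\sum_{k\ge0}\big(G_k-C_k(a)\circ w\big). \tag{2.1}$$
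The first term on the right has $\operatorname{lip}=0$ at $\delta(a)$.

Since $r_k(a)>0$, the $k$-th term of the series coincides near $\delta(a)$ with $(C_k(\beta z)-C_k(a))w(z)$. Both factors are Lipschitzian near $\delta(a)$ and vanish at that point. Hence this term also has $\operatorname{lip}=0$ there.

For $k\ge1$ the same term is globally $29\cdot2^{-k}$-Lipschitzian, so the tails of the series have arbitrarily small Lipschitz constants. Therefore (2.1) yields $\operatorname{lip}(G-T)(\delta(a))=0$. △

**Corollary 2.4** *Let $Y$ have the CAP and let $F:X\to Y$ be strictly compactly Lipschitzian at $\bar x$. Then $F=T\circ H+R$, where $H$ is a Lipschitzian mapping into a separable reflexive space $Z$, $T:Z\to Y$ is a compact operator, and $\operatorname{lip}R(\bar x)=0$.*

**Proof.** Apply (F2) to $A:=G'(\delta(\bar x))\circ\delta$ and use (1.3). △

## 3. Factorization through continuously differentiable mappings

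The mapping $G$ of Theorem 2.3 need not be differentiable away from $\delta(X)$. We now construct outer mappings which are $C^1$ with compact derivatives throughout an open set.

We say that $X$ is *of class (U)* if it has a separable dual and an unconditional finite dimensional decomposition $(E_n)$. The latter means that each $x$ has a unique expansion $\sum x_n$ with $x_n\in E_n$, and that for some $c\ge1$ and all bounded scalar sequences $(t_n)$,
$$\Big\|\sum t_nx_n\Big\|\le c\,\sup_n|t_n|\,\|x\|. \tag{3.1}$$
Examples are $c_0$, the spaces $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$, and countable $\ell_2$-sums of finite dimensional spaces.

Fix a $C^1$ function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $|\psi'|\le2$. The following lemma is essentially known. Its method, and the patching argument in Lemma 3.3, go back to Moulis [14]; see also [9]. We give the proof because we need the rank of the derivatives.

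**Lemma 3.1** *Let $X$ be of class (U). There is $M\ge1$ with the following property. For every Lipschitzian mapping $R$ from $X$ into a Banach space and every $\eta>0$, there is a $C^1$ mapping $\tilde R$ with derivatives of finite rank such that $\|\tilde R-R\|\le\eta$ on $X$ and $\operatorname{Lip}\tilde R\le M\operatorname{Lip}R$.*

**Proof.** Renorming only changes $M$, so we assume that the norm is $C^1$ away from $0$. Let $Q_nx:=\sum_{i\ge n}x_i$. For $s>0$ put
$$\Phi(x):=\sum_n\psi(\|Q_nx\|/s)\,x_n .$$
On the open set where $\|Q_Nx\|<s/c$, all terms with $n\ge N$ vanish. These sets cover $X$. Hence $\Phi$ is $C^1$ and locally takes values in some $X_N:=E_1+\dots+E_N$.

Given $x$, let $m$ be the first index with $\|Q_mx\|<2s$. For $n<m$ we have $\psi=1$ and $\psi'=0$ at $\|Q_nx\|/s$. Therefore (3.1) gives
$$\|x-\Phi(x)\|\le2cs,\qquad\|\Phi'(x)h\|\le c\|h\|+c\,\frac{2c\|h\|}{s}\,\|Q_mx\|\le5c^2\|h\| .$$

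List bases of $E_1,E_2,\dots$ as a sequence $(u_i)$ of unit vectors. Let $\xi_i$ be independent random variables with smooth densities supported in $[-2^{-i}s,2^{-i}s]$, and set
$$R^\#(x):=\mathbb E\,R\Big(x+\sum_i\xi_iu_i\Big).$$
Then $\operatorname{Lip}R^\#\le\operatorname{Lip}R$ and $\|R^\#-R\|\le s\operatorname{Lip}R$. The restriction of $R^\#$ to each $X_N$ is smooth, being the convolution of a continuous mapping with a smooth compactly supported kernel. It remains to take $\tilde R:=R^\#\circ\Phi$ with $s$ small. △

**Lemma 3.2** *Let $\Omega$ be open in a space $X$ with separable dual, and let a neighbourhood $V_a\subset\Omega$ be given for each $a\in\Omega$. There are points $a_j\in\Omega$ and Lipschitzian $C^1$ functions $\phi_j:X\to[0,1]$, $j\ge1$, with $\operatorname{supp}\phi_j\subset V_{a_j}$ and $\sum\phi_j^2\le1$ on $X$. On $\Omega$ this sum is locally finite and equals $1$.*

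**Proof.** By (F3) and the Lindelöf property there are Lipschitzian $C^1$ functions $\alpha_j:X\to[0,\pi/2]$, supported in sets $V_{a_j}$, such that the interiors of the sets $\{\alpha_j=\pi/2\}$ cover $\Omega$. Put $\phi_j:=\sin\alpha_j\prod_{i<j}\cos\alpha_i$. The assertions follow from the identity $\sum_{j\le n}\phi_j^2=1-\prod_{j\le n}\cos^2\alpha_j$. △

The squares allow us to put one factor $\phi_j$ in the inner mapping and one in the outer mapping. This makes the intermediate space an $\ell_2$-sum, however much the supports overlap.

**Lemma 3.3** *Let $X$ be of class (U) and let $Y$ have the CAP. Let $F$ be strictly compactly Lipschitzian at every point of an open set $\Omega\subset X$, and let $0<\eta\le1$. There are a separable reflexive space $Z$, an $(M+2)$-Lipschitzian mapping $H:X\to B_Z$, and a $C^1$ mapping $G:\Omega\times Z\to Y$ with compact derivatives, such that $F_1:=F-G(\cdot,H(\cdot))$ satisfies*
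$$\|F_1\|\le\eta,\qquad\operatorname{lip}F_1\le\eta\qquad\text{on }\Omega .$$
*If moreover $\|F\|\le\ell$ and $\operatorname{lip}F\le\ell$ on $\Omega$ for some $\ell\ge\eta$, then $G$ and its two partial derivatives can be bounded by $36M\ell$.*

**Proof.** Put $\theta:=\eta/(M+2)$. By Lemma 2.1 and (F2), each $a\in\Omega$ is the centre of a ball $V_a\subset\Omega$ on which
$$F=T_a\circ p_a+R_a .$$
Here $p_a$ is a $1$-Lipschitzian mapping of $X$ into a separable reflexive space $Z_a$, $T_a$ is compact, and $R_a$ is $\theta/2$-Lipschitzian on $V_a$. By radial retraction we extend $R_a$ to a $\theta$-Lipschitzian mapping on $X$. Under the additional hypothesis we apply Lemma 2.1 with $2\ell$, so that $\|T_a\|\le4\ell$.

Take $a_j$ and $\phi_j$ from Lemma 3.2, write $j$ for the index $a_j$, and put $L_j:=\operatorname{Lip}\phi_j$. Choose $s_j>0$ with
$$\sum_j(1+2L_j)(1+\|T_j\|)\,s_j\le\theta. \tag{3.2}$$
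Let $\tilde p_j$ and $\tilde R_j$ be approximations of $p_j$ and $R_j$ within $s_j$, given by Lemma 3.1. With a norm $|\cdot|$ on $Z_j$ as in (F3), define the $C^1$ mapping
$$\sigma_j(z):=\big(1-\psi(|z|/(2s_j))\big)z .$$
It is the identity on $s_jB_{Z_j}$, and it satisfies $\|\sigma_j\|\le4s_j$ and $\|\sigma_j'\|\le9$ everywhere.

Let $Z$ be the $\ell_2$-sum of the $Z_j$, put $N_j:=T_j\tilde p_j+\tilde R_j$, and define
$$H(x):=\Big(\phi_j(x)\big(p_j(x)-\tilde p_j(x)\big)\Big)_{j},\qquad
G(x,z):=\sum_j\phi_j(x)^2N_j(x)+\sum_j\phi_j(x)\,T_j\sigma_j(z_j).$$
Since $\sum\phi_j^2\le1$, we have $\|H\|\le1$ and
$$\|H(x)-H(x')\|\le\Big(M+1+\sum_jL_js_j\Big)\|x-x'\|\le(M+2)\|x-x'\| .$$
The sums defining $G$ are locally finite in $x\in\Omega$. Each term is $C^1$ with compact derivatives, hence so is $G$.

The $j$-th coordinate of $H(x)$ is fixed by $\sigma_j$. Thus $G(x,H(x))=\sum\phi_j(x)^2(T_jp_j(x)+\tilde R_j(x))$, that is,
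$$F_1=\sum_j\phi_j^2\,(R_j-\tilde R_j).$$
By (3.2), $\|F_1\|\le\theta$ and $\operatorname{lip}F_1\le(M+1)\theta+\sum2L_js_j\le\eta$.

Now assume the additional hypothesis. On $V_j$ we have $\|N_j-F\|\le(1+\|T_j\|)s_j$, so $\|G\|\le\ell+5\theta$. Since $\sum(\phi_j^2)'=0$ on $\Omega$, we may replace $N_j$ by $N_j-F$ in the terms of $G'_x$ which contain $(\phi_j^2)'$. This gives
$$\|G'_x\|\le\sum_j2L_j(1+\|T_j\|)s_j+M(4\ell+\theta)+\sum_j4L_j\|T_j\|s_j\le4M\ell+(M+3)\theta\le6M\ell .$$
Finally, by the Cauchy–Schwarz inequality, for $v\in Z$,
$$\|G'_z(x,z)v\|\le36\ell\sum_j\phi_j(x)\|v_j\|\le36\ell\|v\| .\qquad△$$

**Theorem 3.4** *Let $X$ be of class (U), let $Y$ have the CAP, and let $\Omega\subset X$ be open. A mapping $F:\Omega\to Y$ is strictly compactly Lipschitzian at every point if and only if*
$$F(x)=G(x,H(x))\qquad\text{for all }x\in\Omega,$$
*where $Z$ is a separable reflexive space, $H:X\to Z$ is Lipschitzian, and $G:\Omega\times Z\to Y$ is $C^1$ with compact derivative at every point. If $Y$ has the AP, then $Z$ can be taken to be an $\ell_2$-sum of finite dimensional subspaces of $Y$.*

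**Proof.** Sufficiency follows from (1.3). For necessity put $F_0:=F$. Given $F_k$, apply Lemma 3.3 to it with $\eta=4^{-k-1}$, and with $\ell=4^{-k}$ if $k\ge1$. We obtain $Z_k$, $H_k$, $G_k$ and the remainder
$$F_{k+1}:=F_k-G_k(\cdot,H_k(\cdot)),$$
which is again strictly compactly Lipschitzian at every point of $\Omega$.

Let $Z$ be the $\ell_2$-sum of the $Z_k$, and set
$$H(x):=\big(2^{-k}H_k(x)\big)_{k\ge0},\qquad G(x,z):=\sum_{k\ge0}G_k(x,2^kz_k).$$
The mapping $H$ is Lipschitzian. For $k\ge1$, the $k$-th term of $G$ and its partial derivatives are bounded by $36M\,2^{-k}$. Hence $G$ is $C^1$, and each of its derivatives is a norm limit of compact operators. Moreover $G(x,H(x))=\sum_k(F_k(x)-F_{k+1}(x))=F(x)$.

Under the AP, the mappings given by Lemma 2.1 have finite dimensional range. In Lemma 3.3 one may then take for $Z_a$ the span of this range, and for $T_a$ a multiple of the inclusion. △

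In particular, if $X$ and $Y$ are separable Hilbert spaces, the factorization passes through a Hilbert space. The assumption on $X$ can also be exchanged for one on $Y$, although the intermediate space is then no longer claimed to be reflexive.

**Theorem 3.5** *Let $X$ be separable, and let $Y$ be either $C[0,1]$ or a space of class (U). Let $F:\Omega\to Y$ be strictly compactly Lipschitzian at every point of an open set $\Omega\subset X$. Then $F=G\circ H$, where $H$ is a locally Lipschitzian mapping of $\Omega$ into an open subset of a Banach space, and $G$ is a $C^1$ mapping of that open set into $Y$ with compact derivatives.*

**Proof.** In both cases the following objects exist.

(a) Uniformly bounded finite rank operators $P_n$ converging pointwise to the identity of $Y$. We put $Q_n:=I-P_n$.

(b) A space $X_0$ of class (U) and Lipschitzian mappings $\kappa:Y\to X_0$ and $\rho:X_0\to Y$ with $\kappa(0)=0$ and $\rho\circ\kappa=I$. If $Y$ is of class (U), take $X_0=Y$. For $C[0,1]$ take $X_0=c_0$. Indeed, every separable metric space embeds bi-Lipschitzly in $c_0$ by Aharoni's theorem, and $C[0,1]$ is an absolute Lipschitz retract by Lindenstrauss's theorem (see [3, Chapters 1 and 7]).

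(c) A bounded $C^1$ mapping $\sigma:Y\to Y$ with bounded derivative, equal to the identity on $2B_Y$. For class (U), multiply by a smooth cut-off. For $C[0,1]$, put $\sigma(y):=\sigma_0\circ y$, where $\sigma_0$ is a smooth compactly supported real function equal to the identity on $[-2,2]$.

For $s>0$ let $\rho_s$ approximate $\rho$ within $s$ as in Lemma 3.1, and put $\sigma_s(y):=s\sigma(y/s)$. Let $W:=Y\times X_0\times\ell_\infty(X_0)$. Define $\Lambda:Y\to W$ and $\Gamma_{n,s}:W\to Y$ by
$$\Lambda(y):=\big(y,\kappa(y),(\kappa(Q_ny))_n\big),\qquad
\Gamma_{n,s}(y,v,u):=\rho_s(v)+\sigma_s\big(P_ny+\rho_s(u_n)-\rho_s(v)\big).$$
The mapping $\Lambda$ is Lipschitzian with $\Lambda(0)=0$, and $\Gamma_{n,s}$ is $C^1$ with derivatives of finite rank. Below, $C$ denotes constants depending only on the objects in (a)–(c). We have
$$\|\Gamma_{n,s}'\|\le C,\qquad\|\Gamma_{n,s}(y,v,u)-\rho(v)\|\le Cs. \tag{3.3}$$
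At the point $\Lambda(y)$ the argument of $\sigma_s$ has norm at most $2s$. Therefore
$$y-\Gamma_{n,s}(\Lambda(y))=N_s(Q_ny),\quad\text{where } N_s:=I-\rho_s\circ\kappa,\quad\|N_s\|\le s,\quad\operatorname{Lip}N_s\le C. \tag{3.4}$$

Let $\iota:X\to c_0$ be a bi-Lipschitz embedding with $\operatorname{Lip}\iota\le1$. It maps closed sets to closed sets, so $O:=c_0\setminus\iota(X\setminus\Omega)$ is open. Put $F_0:=F$, suppose that $F_k$ has been constructed and is strictly compactly Lipschitzian on $\Omega$, and let $\eta>0$.

Each $t\in O$ has a neighbourhood $V_t\subset O$ such that, for some $n$, $\operatorname{lip}(Q_nF_k)\le\eta$ on $\iota^{-1}(V_t)$. If $t\in\iota(\Omega)$, this follows from (1.2) and upper semicontinuity. Otherwise $V_t$ can be taken disjoint from $\iota(X)$.

Apply Lemma 3.2 in $c_0$ to obtain functions $\phi_j$, and let $n_j$ be the corresponding indices. Choose $s_j>0$ with $\sum(1+2\operatorname{Lip}\phi_j)s_j\le\eta$, and set
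$$G_k(t,w):=\sum_j\phi_j(t)^2\,\Gamma_{n_j,s_j}(w),\qquad F_{k+1}:=F_k-G_k(\iota,\Lambda\circ F_k).$$
The mapping $G_k$ is $C^1$ on $O\times W$ with compact derivatives, so $F_{k+1}$ is strictly compactly Lipschitzian on $\Omega$. From (3.3), $\rho(0)=0$ and $\sum(\phi_j^2)'=0$ we get
$$\|G_k(t,w)\|\le C(\|w\|+\eta),\qquad\|(G_k)'_t\|\le C\eta,\qquad\|(G_k)'_w\|\le C. \tag{3.5}$$
By (3.4), $F_{k+1}=\sum_j(\phi_j\circ\iota)^2N_{s_j}(Q_{n_j}F_k)$. Hence $\|F_{k+1}\|\le\eta$ and $\operatorname{lip}F_{k+1}\le(C+1)\eta$. We choose $\eta$ so that $(C+1)\eta\le4^{-k-1}$.

Finally, define $H:\Omega\to O\times\ell_\infty(W)$ and $G:O\times\ell_\infty(W)\to Y$ by
$$H(x):=\Big(\iota(x),\big(2^k\Lambda(F_k(x))\big)_{k\ge0}\Big),\qquad G(t,(w_k)):=\sum_{k\ge0}G_k(t,2^{-k}w_k).$$
The mapping $H$ is Lipschitzian on every ball in $\Omega$ on which $F$ is Lipschitzian. By (3.5), the series for $G$ converges locally uniformly together with its derivatives. Thus $G$ is $C^1$ with compact derivatives, and $G\circ H=\sum_k(F_k-F_{k+1})=F$. △

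**Corollary 3.6** *Let $X$ be separable, let $Y$ be any Banach space, and let $F:\Omega\to Y$ be continuous on an open set $\Omega\subset X$. Let $J$ be a linear isometry of the closed span of $F(\Omega)$ into $C[0,1]$. Then $F$ is strictly compactly Lipschitzian at every point if and only if $J\circ F=G\circ H$, with $H$ locally Lipschitzian and $G$ a $C[0,1]$-valued $C^1$ mapping with compact derivatives.*

**Proof.** The span is separable, so $J$ exists by the Banach–Mazur theorem. The mappings $F$ and $J\circ F$ are strictly compactly Lipschitzian at the same points. Apply Theorem 3.5 and (1.3). △

The class $C^1$ cannot be replaced by $C^{1,\alpha}$, even for Hilbert spaces. Put $\omega(t):=1/\log(e+1/|t|)$ and $\omega(0):=0$, and consider
$$F:\ell_2\to\ell_2,\qquad F(x):=(x_n\omega(x_n))_n .$$
The derivative of $t\omega(t)$ is bounded, uniformly continuous and zero at $0$. So $F$ is $C^1$ with compact derivatives, and hence strictly compactly Lipschitzian everywhere.

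Suppose that $F=G\circ H$ is a factorization at $0$ with $G'$ Hölder continuous of order $\alpha>0$. Then there are a compact set $K$ and a constant $C$ such that, for small $r>0$ and all unit coordinate vectors $e_n$,
$$\omega(r)e_n=F(re_n)/r\in K+Cr^\alpha B_{\ell_2}.$$
Letting $n\to\infty$ gives $\omega(r)\le Cr^\alpha$, which is false for small $r$. In particular, $G$ can be neither linear nor of class $C^2$.

## 4. Necessity of the compact approximation property

We now show that factorization with values in $Y$ fails for every $Y$ without the CAP. The last step of the proof passes from Lipschitzian mappings to operators by averaging, a classical device (see [3, Chapter 7] and [8]).

**Theorem 4.1** *Let $Y$ fail the CAP. There are a reflexive space $X$ and a Lipschitzian mapping $F:X\to Y$ which is strictly compactly Lipschitzian at every point and does not factor at $0$. If $Y$ is separable, $X$ can be taken of class (U).*

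**Proof.** There are a compact convex symmetric set $K\subset B_Y$ and $\eta>0$ such that no compact operator $P$ satisfies $\|y-Py\|\le\eta$ on $K$. Let $|\cdot|_n$ be the equivalent norm on $Y$ with unit ball $K+\frac1nB_Y$.

Let $\mathcal E$ be an upward directed family of nonzero finite dimensional subspaces whose union $Y_0$ is dense in $Y$. Take it countable if $Y$ is separable. Let $X$ be the $\ell_2$-sum of the spaces $(E,|\cdot|_n)$ over all pairs $i=(n,E)$ with $n\ge1$ and $E\in\mathcal E$. Denote the coordinate projections by $\pi_i:X\to E\subset Y$.

For $i=(n,E)$ choose $a_i$ in the $i$-th summand with $\|a_i\|=1/n$. With $\chi(t):=\min\{1,\max\{0,2-t\}\}$, define
$$F_i(x):=\chi(8n\|x-a_i\|)\,\pi_i(x-a_i),\qquad F:=\sum_iF_i .$$
The mapping $F_i$ vanishes outside $B_i:=B(a_i,\frac1{4n})$ and is $3$-Lipschitzian into $(E,|\cdot|_n)$. For $j\ne i$ we have $\|a_i-a_j\|\ge\max\{\|a_i\|,\|a_j\|\}$, so the distance from $B_i$ to $B_j$ is at least $\frac1{2n}$.

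It follows that each $x\neq0$ has a neighbourhood meeting at most one $B_i$. On that neighbourhood $F$ is Lipschitzian with finite dimensional range, so it is strictly compactly Lipschitzian at $x$.

Any difference $F(u)-F(v)$ is a sum of at most two differences $F_i(u)-F_i(v)$. Thus $F$ is Lipschitzian. Moreover, $B_i$ meets $B(0,r)$ only if $\frac1n\le\frac{4r}3$, and therefore
$$\Sigma(F,B(0,r))\subset6K+8rB_Y .$$
Hence $F$ is strictly compactly Lipschitzian at $0$ too.

Suppose that $F$ factors at $0$. By (1.3) there are $r>0$, a mapping $A$ and a compact convex symmetric set $K'$ such that $\Sigma(A,B(0,r))\subset K'$ and $F-A$ is $\eta$-Lipschitzian on $B(0,r)$. Fix $n$ with $\frac5{4n}\le r$.

For $E\in\mathcal E$, $i=(n,E)$ and $y\in E$ with $|y|_n\le\frac1{8n}$, we have $F(a_i+y)=y$. Convolve $y\mapsto A(a_i+y)$ with a smooth probability density on $E$ supported in $\{|y|_n\le\frac1{16n}\}$. Let $P_E:E\to Y$ be the derivative of the result at $0$. Averaging and passing to limits keep difference quotients in any closed convex set containing them. Therefore
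$$P_Ey\in|y|_nK',\qquad\|y-P_Ey\|\le\eta|y|_n\qquad\text{for }y\in E. \tag{4.1}$$

Put $P_Ey:=0$ for $y\in Y_0\setminus E$. By Tychonoff's theorem, the net $(P_E)$ has a cluster point $P$ in $\prod_{y\in Y_0}|y|_nK'$. This mapping is linear and satisfies (4.1) on $Y_0$, so it extends to a compact operator satisfying (4.1) on $Y$. Since $|y|_n\le1$ on $K$, we obtain $\|y-Py\|\le\eta$ on $K$, a contradiction. △

Theorems 2.3, 3.4 and 4.1 together give the announced characterization.

**Corollary 4.2** *For a Banach space $Y$ the following are equivalent:*

*(i) $Y$ has the CAP;*

*(ii) every mapping from a Banach space into $Y$ factors at each point where it is strictly compactly Lipschitzian.*

*If $Y$ is separable, they are also equivalent to:*

*(iii) every everywhere strictly compactly Lipschitzian mapping from a space of class (U) into $Y$ is a Lipschitzian mapping followed by a $Y$-valued $C^1$ mapping with compact derivatives.*

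For $1\le p<2$ the space $\ell_p$ has closed subspaces without the CAP [11, Theorem 1.g.4]. Thus the class introduced in [15] is strictly larger than the class of compositions, even between separable reflexive spaces. The CAP cannot be replaced by the AP in Corollary 4.2, since the two properties differ [17].

Two questions are not settled here. We do not know whether a $Y$-valued $C^1$ factorization exists for every separable $X$ when $Y$ merely has the CAP. Nor do we know whether a mapping as in Theorem 4.1 can have a Hilbert space as its domain.

## 5. Application to optimality conditions

Let $S\subset Y$ be a closed convex cone with dual cone $S^*$, and consider the problem
$$\min f(x)\quad\text{s.t.}\quad F(x)\in-S. \tag{CP}$$
For $\epsilon\ge0$, a feasible point $\bar x$ is a *local $\epsilon\|\cdot\|$-solution* if $f(x)\ge f(\bar x)-\epsilon\|x-\bar x\|$ for all feasible $x$ near $\bar x$. The inclusion $0\in\partial^F_\epsilon h(x)$ means that
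$$\liminf_{v\to0}\frac{h(x+v)-h(x)}{\|v\|}\ge-\epsilon .$$

The approximate multiplier rule in [15, Theorem 4.4] is stated for Asplund spaces $X$ and $Y$, with $F$ strictly compactly Lipschitzian near $\bar x$. For Ioffe's approximate subdifferential, rules in arbitrary Banach spaces are known [7]. The following illustration uses only Corollary 2.4, whose reflexive intermediate space provides all the smoothness needed.

**Proposition 5.1** *Let $X$ and $Y$ be arbitrary Banach spaces, let $f$ be Lipschitzian near $\bar x$, and let $F$ be strictly compactly Lipschitzian at $\bar x$. Suppose that $\bar x$ is a local $\epsilon\|\cdot\|$-solution of (CP). Then for every $\gamma>0$ there are $x\in B(\bar x,\gamma)$, $\lambda\ge0$ and $y^*\in S^*$ such that*
$$\lambda+\|y^*\|=1,\qquad|\langle y^*,F(\bar x)\rangle|\le\gamma,\qquad0\in\partial^F_{\lambda\epsilon+\gamma}(\lambda f+y^*F)(x).$$

**Proof.** Equip $V:=\mathbb R\times Y$ with the maximum norm, and put
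$$C:=\mathbb R_+\times S,\qquad\Psi(x):=\big(f(x)-f(\bar x)+\epsilon\|x-\bar x\|,\ F(x)\big).$$
Let $L$ be a Lipschitz constant of $\Psi$ near $\bar x$. Regard $V$ as a subspace of $W:=\ell_\infty(B_{V^*})$, which has the AP. Corollary 2.4 gives $\Psi=TH+R$ with $T:Z\to W$. We give $Z$ a norm as in (F3).

Fix $\tau\in(0,1)$. Choose $0<r\le\tau$ such that on $B(\bar x,r)$ the solution inequality holds, $\Psi$ is $L$-Lipschitzian and $R$ is $\tau$-Lipschitzian. Let $g$ be the distance to $-C$ in $W$, and put $b:=(\tau r/4,0)$.

The function $g(\Psi+b)$ is positive on this ball and is at most $\tau r/4$ at $\bar x$. By Ekeland's principle, some $u\in B(\bar x,r/4)$ minimizes $g(\Psi+b)+\tau\|\cdot-u\|$ on the ball. Put
$$v:=\Psi(u)+b\in V,\qquad h(z):=g(Tz+R(u)+b).$$
Then $u$ also minimizes $h\circ H+2\tau\|\cdot-u\|$ on the ball.

For $t>0$ let
$$h_t(z):=\min_{z'\in Z}\Big(h(z')+\frac{\|z-z'\|^2}{2t}\Big).$$
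The minimum is attained because $Z$ is reflexive, and $h_t\to h$ uniformly as $t\to0$. Ekeland's principle yields points $x_t\to u$ with $0\in\partial^F_{3\tau}(h_t\circ H)(x_t)$.

Let $z_t$ attain the minimum defining $h_t(H(x_t))$, and let $z_t^*$ be the derivative of $\|\cdot\|^2/(2t)$ at $H(x_t)-z_t$. Then $z_t\to H(u)$ and $z_t^*\in\partial h(z_t)$. By the chain rule of convex analysis, $z_t^*=T^*w_t^*$, where $w_t^*\in\partial g(w_t)$ and $w_t:=Tz_t+R(u)+b\to v$.

The differentiable function $h(z_t)+\|\cdot-z_t\|^2/(2t)$ touches $h_t$ from above at $H(x_t)$. Since $H$ is Lipschitzian, it follows that $0\in\partial^F_{3\tau}(z_t^*H)(x_t)$. Hence
$$0\in\partial^F_{4\tau}(w_t^*\Psi)(x_t). \tag{5.1}$$

The functional $w_t^*$ has norm at most $1$, is nonnegative on $C$, and satisfies $\langle w_t^*,w_t\rangle=g(w_t)$. For small $t$, therefore, $\langle w_t^*,v+c\rangle\ge g(v)/2>0$ for all $c\in C$. As $\inf_{c\in C}\|v+c\|=g(v)$, the restriction of $w_t^*$ to $V$ has norm at least $1/2$.

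Normalize this restriction to obtain $(\lambda,y^*)\in\mathbb R_+\times S^*$ with $\lambda+\|y^*\|=1$. By (5.1), $0\in\partial^F_{\lambda\epsilon+8\tau}(\lambda f+y^*F)(x_t)$. Since $(\lambda,y^*)$ is positive at $v$,
$$0\ge\langle y^*,F(\bar x)\rangle\ge-\|v-\Psi(\bar x)\|\ge-(L+1)\tau .$$
Taking $\tau$ small, and then $t$ small, gives the conclusion. △
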